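\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{E}}
\newcommand{\tk}{\tilde{\kappa}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{Sharp aggregation of multiparameter regularized models in polynomial functional regression without Gram matrix conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
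The known risk bound for aggregating $R$ multiparameter regularized polynomial functional models from $N$ observations has leading constant $2$ and a remainder of order $R^3N^{-1}\log^2(1/\delta)$. The remainder also carries the squared norm of an inverse Gram matrix, which blows up as soon as two of the models are accurate. We show that a leave-one-out form of the aggregation needs no condition on this matrix. It has leading constant $1$ and the optimal remainder $B^2(R+\log(1/\delta))/N$, where $B\ge1$ bounds the $\ell^1$-norm of the competing coefficients. The bound concerns the prediction risk under an unknown random design, and the models are trained on the same sample that is used to combine them. For arbitrarily fine parameter grids, the dependence on $R$ can be replaced by a power of $\log N$.
\end{abstract}

\section{Introduction}

Data in medicine, climate research and economics often consist of curves or images, and functional data analysis supplies tools for predicting a scalar from such inputs \cite{wang}. Polynomial functional regression (PFR) extends the functional linear model by interactions up to a degree $p$ \cite{yao}. Its one-parameter regularization was analysed in \cite{hp}.

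Gizewski, Holzleitner, Mayer-Suess, Pereverzyev Jr.\ and Pereverzyev \cite{source} introduced multiparameter (MP) regularization for PFR, with one parameter for each degree. They compute models $u_1,\dots,u_R$ on a parameter grid and combine them by least squares, following the linear functional strategy of \cite{chen,dinu}. Their main theorem and its corollary state that, for large $N$ and with probability $1-\delta$, their aggregate $\tilde u$ satisfies
\begin{equation}\label{eq:old}
\Risk(\tilde u)-\Risk(u^+)\le 2\big(\Risk(u^*)-\Risk(u^+)\big)+CR^3N^{-1}\log^2(1/\delta).
\end{equation}
Here $\Risk$ is the prediction risk, $u^+$ is the target and $u^*$ is the best linear combination of the models.

The main weakness of \eqref{eq:old} lies in the coefficient $C$. Besides the size of the aggregation weights, it contains $\norm{G^{-1}}^2$, where $G$ is the Gram matrix of the predictions. If two models have excess risk at most $\epsilon$, then testing $G$ on their difference gives $\norm{G^{-1}}\ge1/(2\epsilon)$. Hence the remainder in \eqref{eq:old} does not even tend to zero once two models converge at the rate $N^{-1/2}$.

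General aggregation theory does not close this gap. Under random design it treats models that are independent of the sample; see \cite{tsy03} for the rate $R/N$ and \cite{mvz} for bounds under an arbitrary unknown design. Sharp inequalities for models built from the same data are available for affine estimators under \emph{fixed} design \cite{lb,ds,bellec,by}. The closest result we know is due to Peng \cite[Theorem~2]{peng}. He proves that Mallows' criterion competes with the best convex combination up to $C\sigma^2(R+\log(1/\delta))/N$, for sub-Gaussian noise of known variance $\sigma^2$. That theorem measures the error at the observed inputs, where the Gram matrix is known. For the prediction risk, the Gram matrix has to be estimated from the data on which the models were fitted.

We estimate it from leave-one-out predictions. This device is known as stacking \cite{wolpert,breiman} or jackknife model averaging \cite{hr}. The guarantees for such methods that we are aware of are asymptotic \cite{hr}, or have a leading constant above $1$ and refer to models trained on part of the sample \cite{super}. Our results are the following.
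\begin{itemize}
\item We prove an oracle inequality with leading constant $1$ against linear combinations of the full-sample models (Theorem~\ref{thm:main}). The remainder is of order $B^2(R+\log(1/\delta))/N$, and $G$ may be singular. The constrained form of the method uses no information about the noise.
\item For MP-regularized models, the remainder can be bounded independently of $R$, at the price of a power of $\log N$ (Corollary~\ref{cor:grid}).
\item The remainder of Theorem~\ref{thm:main} is optimal jointly in $B,R,\delta$ and $N$, for large $N$. Under the same hypotheses the aggregate of \cite{source} can lose $N^{-1/2}$, so the modification is needed (Section~\ref{sec:examples}).
\end{itemize}
These results use the Bernstein noise condition, the stronger of the two alternatives in \cite{source}, and an explicit form \eqref{eq:size} of the requirement that $N$ be large. For noise with only a variance, or for models that depend on the data in an arbitrary way, we obtain just the modest improvement in Remark~\ref{rem:general}.

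Section~\ref{sec:setting} fixes the setting and the probabilistic tools. Section~\ref{sec:multi} expands the regularized models and their leave-one-out predictions. Section~\ref{sec:agg} contains the aggregation method and its analysis, and Section~\ref{sec:examples} the examples.

\section{Setting}\label{sec:setting}

\subsection{Notation and assumptions}

Let $\mathbb I\subset\Real^d$, let $X$ be a random element of $L^2(\mathbb I)$, and let $Y$ be a real response. Put
\[
\LL=\bigoplus_{l=0}^pL^2(\mathbb I)^{\otimes l},\qquad \X=(1,X,X^{\otimes2},\dots,X^{\otimes p})\in\LL .
\]
A model $u\in\LL$ predicts $\A u=\ip{u,\X}$ and has risk $\Risk(u)=\EXP(Y-\A u)^2$. We write $\norm{\A u}^2=\EXP(\A u)^2$. If $u$ depends on the sample, these two expectations refer to a new observation only. The next two assumptions are taken from \cite{source}.

\begin{assumption}\label{ass:x}
$\norm{X}_{L^2(\mathbb I)}\le\kappa$. Consequently $\norm{\X}\le\tk:=\sum_{l=0}^p\kappa^l$.
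\end{assumption}

\begin{assumption}\label{ass:noise}
$Y=\A u^++\varepsilon$ with $u^+\in\LL$. The noise $\varepsilon$ is centered, independent of $X$, and satisfies $\EXP|\varepsilon|^k\le\frac12\sigma^2k!M^{k-2}$ for all integers $k\ge2$.
\end{assumption}

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,N$, and write $\A_iu=\ip{u,\X_i}$. The operator $\A^*\A=\EXP[\X\otimes\X]$ and the vector $\A^*Y=\EXP[Y\X]$ have the empirical versions
\[
[\A^*\A]_N=\frac1N\sum_{i=1}^N\X_i\otimes\X_i,\qquad [\A^*Y]_N=\frac1N\sum_{i=1}^NY_i\X_i .
\]
The effective dimension is $\mathcal N(\lambda)=\tr\big((\lambda I+\A^*\A)^{-1}\A^*\A\big)\le\tk^2/\lambda$. The symbols $C$, $\lesssim$ and $O(\cdot)$ involve absolute constants only. For operators, $\norm\cdot$ is the operator norm and $\norm\cdot_{\HS}$ the Hilbert--Schmidt norm. The $\ell^k$-norm on $\Real^R$ is $|\cdot|_k$.

\subsection{Auxiliary estimates}

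Let $z=(x,y)$ be a random pair with $\EXP(|y|^k\mid x)\le k!$ for all integers $k\ge1$, and put $w=1+|y|$. Let $P$ denote integration in $z$, and $P_N$ the average over independent copies $z_1,\dots,z_N$. For a random vector $V$ we write $[V]_k=(\EXP\norm V^k)^{1/k}$. The following three lemmas are standard in nature; see \cite{dlpg,versh}. We include their short proofs.

\begin{lemma}\label{lem:mom}
Let $\beta\in\{1,2\}$. Let $\zeta(z)$ take values in a separable Hilbert space, with $\norm\zeta\le w^\beta b(x)$, $0\le b\le b_\infty$ and $Pb^2\le b_2^2$. Then for all integers $k\ge2$,
\[
[(P_N-P)\zeta]_k\lesssim b_2\sqrt{k^\beta/N}+b_\infty k^\beta/N .
\]
\end{lemma}

\begin{proof}
We may take $k$ even. By symmetrization it suffices to consider $\sum_is_i\zeta(z_i)$ with independent random signs $s_i$. Expand the $k$-th power of its norm into products of inner products. Terms in which an index occurs exactly once have mean zero, so
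\[
\EXP\Big\|\sum_is_i\zeta(z_i)\Big\|^k\le\sum_{j=1}^{k/2}\binom Nj\sum_{\substack{l_1+\dots+l_j=k\\ l_i\ge2}}k!\prod_{i=1}^j\frac{P\norm\zeta^{l_i}}{l_i!}.
\]
For $l\ge2$ we have $P\norm\zeta^l\le C^l(l!)^\beta b_2^2b_\infty^{l-2}$. Both $k!/j!$ and $\prod_il_i!$ are at most $k^{k-j}$, and the double sum has at most $2^k$ terms. It is therefore bounded by $C^k\max_j(k^\beta Nb_2^2)^j(k^\beta b_\infty)^{k-2j}$, which gives the claim.
\end{proof}

\begin{lemma}[Decoupling]\label{lem:dec}
Let $\zeta^1,\dots,\zeta^k$ be centered Hilbert space valued functions of $z$, and let $\Phi$ be a bounded $k$-linear map into a separable Banach space. Let $P_N^1,\dots,P_N^k$ be independent copies of $P_N$. Then for $q\ge1$,
\[
\Big[N^{-k}\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\Phi\big(\zeta^1(z_{i_1}),\dots,\zeta^k(z_{i_k})\big)\Big]_q\le k^k\big[\Phi(P_N^1\zeta^1,\dots,P_N^k\zeta^k)\big]_q .
\]
\end{lemma}

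\begin{proof}
Assign each index independently and uniformly to one of $k$ classes $I_1,\dots,I_k$. The sum on the left is $k^k$ times the average, over assignments, of the sum over $I_1\times\dots\times I_k$. For a fixed assignment, the law of the latter sum does not change if the observations in $I_l$ are taken from the $l$-th copy. Divided by $N^k$, it is then the conditional expectation of $\Phi(P_N^1\zeta^1,\dots,P_N^k\zeta^k)$ given these observations. Apply Jensen's inequality twice.
\end{proof}

\begin{lemma}\label{lem:net}
Let $\mathcal V$ be the unit ball of a norm on $\Real^R$, and let $q\ge1$. A random linear form $U$ satisfies $[\sup_{v\in\mathcal V}|U(v)|]_q\le10\sup_{v\in\mathcal V}[U(v)]_{R+q}$. For a random bilinear form on $\mathcal V\times\mathcal V$, the same holds with the constant $100$.
\end{lemma}

\begin{proof}
The ball has a $\frac12$-net of at most $5^R$ points. Passing to the net costs a factor $2$ in each argument. Now bound the $(R+q)$-th power of the maximum by the sum of these powers.
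\end{proof}

\section{Multiparameter regularization and leave-one-out predictions}\label{sec:multi}

For positive $\lambda_0,\dots,\lambda_p$, let $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_p)$ act on the summands of $\LL$. The MP-regularized model of \cite{source} is
\begin{equation}\label{eq:mp}
u^N_\Lambda=(\Lambda+[\A^*\A]_N)^{-1}[\A^*Y]_N .
\end{equation}

\begin{assumption}\label{ass:models}
There are $\lambda\in(0,\tk^2]$ and $C_R>0$ with the following properties. Each of $u_1,\dots,u_R$ is either non-random or equal to $u^N_{\Lambda_r}$ with a non-random $\Lambda_r\succeq\lambda I$. Moreover, $\norm{u^+}\le C_R$ and $\mathbb P(\norm{u_r}\le C_R)\ge\frac12$ for each $r$.
\end{assumption}

The last requirement weakens the norm bound assumed in \cite{source}. We fix $\delta\in(0,1)$ and put
\[
m=\sigma+M+\tk C_R,\qquad \tau=\frac{R+\log(1/\delta)}N .
\]
We suppose that, for a sufficiently large absolute constant $C_0$,
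\begin{equation}\label{eq:size}
N\ge C_0\,\frac{\tk^2(1+\mathcal N(\lambda))}{\lambda}\,\log^2\frac{eR}\delta .
\end{equation}
This is the usual form of sample size condition for Tikhonov regularization \cite{cdv}. It holds for every design as soon as $\lambda\ge\sqrt{2C_0}\,\tk^2N^{-1/2}\log(eR/\delta)$. If $\mathcal N(\lambda)$ grows like $\lambda^{-b}$, it admits parameters down to $N^{-1/(1+b)}$, up to the logarithm.

Let $F_{ir}$ be the prediction at $X_i$ of the model obtained by deleting the $i$-th summand from both empirical means in \eqref{eq:mp}, keeping the factor $1/N$. By the Sherman--Morrison formula,
\begin{equation}\label{eq:loo}
F_{ir}=\frac{\A_iu_r-h_{ir}Y_i}{1-h_{ir}},\qquad h_{ir}=\frac1N\ip{\X_i,(\Lambda_r+[\A^*\A]_N)^{-1}\X_i}.
\end{equation}
No refitting is needed: $h_{ir}$ is the $i$-th diagonal entry of $\mathbf K(\mathbf K+NI)^{-1}$, where $\mathbf K_{ij}=\sum_l\lambda_l^{-1}\ip{X_i,X_j}^l$ is formed with the entries of $\Lambda_r$. For a non-random model we use \eqref{eq:loo} with $h_{ir}=0$.

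Let $\bar u_r=(\Lambda_r+\A^*\A)^{-1}\A^*Y$ for a regularized model, and $\bar u_r=u_r$ for a non-random one. Assumptions~\ref{ass:x}--\ref{ass:models} and \eqref{eq:size} are in force in all the lemmas that follow.

\begin{lemma}\label{lem:pop}
$\tk\norm{\bar u_r}\le7m$ for all $r$.
\end{lemma}

\begin{proof}
Only regularized models need an argument. With $T=(\Lambda_r+\A^*\A)^{-1}$, equation \eqref{eq:mp} gives
\[
u_r-\bar u_r=V_1-V_2(u_r-u^+),\qquad V_1=\frac1N\sum_i\varepsilon_iT\X_i,\quad V_2=T([\A^*\A]_N-\A^*\A).
\]
We have $\EXP\norm{T\X}^2\le\lambda^{-1}\EXP\ip{\X,T\X}\le\mathcal N(\lambda)/\lambda\le N/\tk^2$. Hence $\EXP\norm{V_1}^2\le\sigma^2/\tk^2$ and $\EXP\norm{V_2}_\HS^2\le1$. With probability at least $\frac12-\frac29>0$, the bounds $\norm{u_r}\le C_R$, $\norm{V_1}\le3\sigma/\tk$ and $\norm{V_2}\le3$ hold together. Since $\bar u_r$ is non-random, $\norm{\bar u_r}\le7C_R+3\sigma/\tk$.
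\end{proof}

\paragraph{Normalization.}
Put $W=(\lambda I+\A^*\A)^{-1/2}$, $x=W\X$ and $y=Y/m$. In the rest of this section and in the proofs of Lemmas~\ref{lem:key} and~\ref{lem:iso}, we replace each model $u$ by $W^{-1}u/m$ and each $\Lambda_r$ by $W\Lambda_rW$. This divides all predictions by $m$ and leaves $h_{ir}$ unchanged. With $\Sigma=P[x\otimes x]$, $K=\tk^2/\lambda\ge1$ and $\nu=1+\mathcal N(\lambda)$, we then have
\begin{equation}\label{eq:normal}
\begin{gathered}
\Sigma\preceq I\preceq\Sigma+\Lambda_r,\qquad \norm x^2\le K,\qquad 1+P\norm x^2=\nu,\\
|\ip{\bar u_r,x}|\le7,\qquad \EXP(|y|^k\mid x)\le k!\quad(k\ge1).
\end{gathered}
\end{equation}
The last bound follows from Minkowski's inequality. Let $q$ be the smallest even integer not below $\log(eR/\delta)$, and put $n=K\nu$ and $\theta=q\sqrt{n/N}$. Then
\[
\theta\le3/\sqrt{C_0}\le1,\qquad 1/N\le\tau,\qquad (R+q)/N\le4\tau,\qquad (R+1)^{1/q}\le e .
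\]

We add the non-random model $u_0=0$. For regularized models let $T_r=(\Sigma+\Lambda_r)^{-1}$ and $\hat T_r=(P_N[x\otimes x]+\Lambda_r)^{-1}$. For non-random ones let $T_r=\hat T_r=0$. For $0\le r\le R$, define
\begin{gather*}
\rho_r=y-\ip{\bar u_r,x},\qquad \psi_r=\rho_rx-P[\rho_rx],\qquad \xi_r=P_N\psi_r,\\
\mathsf B=x\otimes x-\Sigma,\qquad \Delta=P_N\mathsf B,\qquad \Xi=\sqrt K\max_r\norm{\xi_r}.
\end{gather*}
For regularized models $P[\rho_rx]=\Lambda_r\bar u_r$, and in all cases $\hat T_r=T_r-\hat T_r\Delta T_r$. Therefore
\begin{equation}\label{eq:expand}
\eta_r:=u_r-\bar u_r=\hat T_r\xi_r=L_r+Q_r,\qquad L_r=T_r\xi_r,\quad Q_r=-\hat T_r\Delta L_r .
\end{equation}

Since $\Sigma\preceq I$, every scalar function $g$ satisfies $\norm{P[gx]}^2\le Pg^2$. Let $\mathcal F=\{T_r\psi_s:0\le r,s\le R\}$. Each $\psi_s$ and each $\varphi\in\mathcal F$ has norm $\lesssim w(1+\norm x)$. For $\varphi=T_r\psi_s$ and non-random $a$, we have $|\ip{\varphi,a}|\lesssim w(|\ip{x,T_ra}|+\norm a)$. Thus $P\ip{\varphi,a}^2\lesssim\norm a^2$, and Lemma~\ref{lem:mom} gives
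\begin{equation}\label{eq:lin}
[\ip{P_N\varphi,a}]_k\lesssim\norm a\sqrt{k/N}\qquad\text{if }2\le k\le4N/K .
\end{equation}
This range includes $k=q$.

\paragraph{The event $\Omega_0$.}
Call a non-random Hilbert space valued function $\zeta$ \emph{moderate} if $\norm\zeta\lesssim\sqrt K\,w^2(1+\norm x)$. For operator valued functions we use the Hilbert--Schmidt norm here. Lemma~\ref{lem:mom} with $\beta=2$ gives $[(P_N-P)\zeta]_q\lesssim\theta$ for such functions. Both $x\otimes x$ and $\sqrt K\psi_r$ are moderate, and in particular $[\Xi]_q\lesssim\theta$.

Below we bound $[V]_q$ for a fixed number of types of random variables $V$, each indexed by at most four model indices. Since $e^{-4q}\le\delta R^{-4}$, Markov's inequality and a union bound give an event $\Omega_0$, of probability at least $1-\delta$, on which $\norm V\lesssim[V]_q$ for all of them. This includes $V=(P_N-P)\zeta$ for every moderate function $\zeta$ that occurs. If $C_0$ is large enough, then on $\Omega_0$
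\begin{equation}\label{eq:basic}
\norm\Delta_\HS\le\tfrac12,\quad \Xi\le1,\quad \norm{\hat T_r}\le2,\quad \norm{\eta_r}\le\frac2{\sqrt K},\quad h_{ir}\le\frac{2\norm{x_i}^2}N\le\frac12 .
\end{equation}
The last three bounds follow from the first two. We record three more facts, valid on $\Omega_0$ for the non-random functions $g$ and $\Psi$ to which we apply them.
\begin{itemize}
\item[(a)] \emph{If $|g|\lesssim w(1+\norm x)^2$ and $\varphi\in\mathcal F$, then $\norm{P_N[gx]}\lesssim\sqrt n$ and $|\ip{P_N[gx],P_N\varphi}|\lesssim1$.}

Indeed, $gx/\sqrt K$ is moderate, so $\norm{(P_N-P)[gx]}\lesssim\sqrt K$, while $\norm{P_N\varphi}\le K^{-1/2}$. Also $\norm{P[gx]}^2\le Pg^2\lesssim n$, so \eqref{eq:lin} gives $|\ip{P[gx],P_N\varphi}|\lesssim\sqrt{nq/N}\le1$.

\item[(b)] \emph{If $\Psi$ is operator valued and moderate, and $\norm{P\Psi}\lesssim1$, then $\norm{P_N\Psi}\lesssim1$ and $|\tr(\Delta P_N\Psi)|\lesssim1$.}

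Indeed, $\norm{(P_N-P)\Psi}_\HS\lesssim1$ and $\norm\Delta_\HS\le\frac12$. Moreover, $\tr(\Delta P\Psi)=(P_N-P)\ip{x,(P\Psi)x}$, and the function on the right is moderate.

\item[(c)] \emph{$P_Nw\lesssim1$ and $P_N[w^2(1+\norm x)^4]\lesssim n$.}

Indeed, $w$ and $w^2(1+\norm x)^2$ are moderate, with means $O(1)$ and $O(\nu)$, and $(1+\norm x)^2\le4K$.
\end{itemize}

The next lemma shows that all terms of order three and higher are negligible.

\begin{lemma}\label{lem:high}
On $\Omega_0$, for all $r,s$,
\[
\norm{Q_r}^2+|\ip{\xi_s,Q_r}|+|\ip{\eta_s,\Delta\eta_r}|\lesssim q/N .
\]
\end{lemma}

\begin{proof}
We first show that for $\varphi,\chi\in\mathcal F$,
\begin{equation}\label{eq:high}
\norm{\Delta P_N\varphi}\lesssim\sqrt{q/N},\qquad |\ip{P_N\chi,\Delta P_N\varphi}|\lesssim q/N .
\end{equation}
These are a double and a triple sum over the sample. For non-random $a$, apply Lemma~\ref{lem:mom} to $\ip{a,x}x$ with $\beta=1$, $b_2=\sqrt K\norm a$ and $b_\infty=K\norm a$. This gives $[\Delta a]_q\lesssim\norm a\sqrt{Kq/N}$.

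Let $P_N'$ and $P_N''$ be independent copies of $P_N$. Since $[P_N'\varphi]_q\lesssim K^{-1/2}$, conditioning gives $[\Delta P_N'\varphi]_q\lesssim\sqrt{q/N}$. Conditioning again and using \eqref{eq:lin}, we get $[\ip{P_N''\chi,\Delta P_N'\varphi}]_q\lesssim q/N$. By Lemma~\ref{lem:dec}, the terms with distinct indices obey \eqref{eq:high}.

The remaining part of the double sum is $N^{-1}P_N[\mathsf B\varphi]$. Since $\mathsf B\varphi=\ip{\varphi,x}x-\Sigma\varphi$, fact (a) bounds its norm by $C\sqrt n/N\le CN^{-1/2}$. By inclusion and exclusion, the remaining part of the triple sum is
\[
\frac1N\Big(\ip{P_N[\mathsf B\chi],P_N\varphi}+\ip{P_N\chi,P_N[\mathsf B\varphi]}+\tr\big(\Delta P_N[\varphi\otimes\chi]\big)-\frac2NP_N\ip{\chi,\mathsf B\varphi}\Big).
\]
The four terms in the bracket are $O(1)$ by (a), (a), (b) and (c), respectively. This proves \eqref{eq:high}.

By the first bound in \eqref{eq:high}, each vector $\hat T_r\xi_s=T_r\xi_s-\hat T_r\Delta T_r\xi_s$ lies within $C\sqrt{q/N}$ of $P_N[T_r\psi_s]$. Taking $s=r$ bounds $Q_r$. Insert these approximations into $\ip{\xi_s,Q_r}=-\ip{\hat T_r\xi_s,\Delta T_r\xi_r}$ and into $\ip{\hat T_s\xi_s,\Delta\hat T_r\xi_r}$. Every resulting term is $O(q/N)$ by \eqref{eq:high} and $\norm\Delta\le\frac12$.
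\end{proof}

We now identify the effect of leaving one observation out. Put
\[
e_r=y-\ip{u_r,x},\qquad e_{ir}=e_r(z_i),\qquad a_{ir}=\ip{u_r,x_i}-F_{ir}=\frac{h_{ir}}{1-h_{ir}}\,e_{ir}.
\]
The following lemma is a dimension-free counterpart of Stone's expansion of cross-validation \cite{stone}.

\begin{lemma}\label{lem:loo}
On $\Omega_0$, for all $r,s$,
\[
\sum_ia_{ir}^2\lesssim1,\qquad \sum_ie_{is}a_{ir}=P_N\ip{\psi_s,T_r\psi_r}+O(1).
\]
\end{lemma}

\begin{proof}
Write $T=T_r$, $\hat T=\hat T_r$ and $V=\hat T-T$, so that $\norm V_\HS\le1$. By \eqref{eq:basic} we have $|e_r|,|e_s|\lesssim w$. By (c), $\sum_iw(z_i)^2h_{ir}^2\lesssim n/N\le1$. This gives the first claim, and also
\[
\sum_ie_{is}a_{ir}=P_N\big[e_se_r\ip{x,\hat Tx}\big]+O(1).
\]
Substitute $e_r=\rho_r-\ip{\eta_r,x}$ and $e_s=\rho_s-\ip{\eta_s,x}$. The term containing both $\eta_r$ and $\eta_s$ is $\lesssim K\norm{\eta_r}\norm{\eta_s}\lesssim1$.

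Consider the mixed term with $\rho_s\ip{\eta_r,x}$; the other one is treated in the same way. Split $\hat T=T+V$. With $g=\rho_s\ip{x,Tx}$, the part with $T$ equals $\ip{P_N[gx],L_r+Q_r}$. It is $O(1)$ by (a) and Lemma~\ref{lem:high}. By the Cauchy--Schwarz inequality and (b), the part with $V$ is at most
\[
\big(P_N\ip{\eta_r,x}^2\big)^{1/2}\big(KP_N[\rho_s^2\norm{Vx}^2]\big)^{1/2}\lesssim\norm V_\HS\,\norm{P_N[\rho_s^2\,x\otimes x]}^{1/2}\lesssim1 .
\]

For the term with $\rho_s\rho_r$, use $V=-T\Delta T+T\Delta\hat T\Delta T$ and put $\Psi=\rho_s\rho_r\,Tx\otimes Tx$. Then (b) gives
\[
P_N\big[\rho_s\rho_r\ip{x,Vx}\big]=-\tr(\Delta P_N\Psi)+\tr(\Delta\hat T\Delta P_N\Psi)=O(1),
\]
because the last trace is at most $2\norm\Delta_\HS^2\norm{P_N\Psi}$ in absolute value. We are left with $P_N\ip{\rho_sx,T\rho_rx}$. This differs from $P_N\ip{\psi_s,T\psi_r}$ by $O(1)$, since $P[\rho_rx]$, $P[\rho_sx]$, $\xi_r$ and $\xi_s$ all have norm $O(1)$.
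\end{proof}

\section{Aggregation of the regularized models on their training sample}\label{sec:agg}

We return to the original units. A vector subscript $v\in\Real^R$ denotes a linear combination, for example $u_v=\sum_rv_ru_r$ and $F_{iv}=\sum_rv_rF_{ir}$. Let $G_{rs}=\ip{\A u_r,\A u_s}$ and $\bar g_r=\ip{\A u^+,\A u_r}$. Then
\[
\Risk(u_c)=c^\top Gc-2\bar g^\top c+\EXP Y^2 ,
\]
and we denote a minimizer by $u^*=u_{c^*}$. The aggregate $\tilde u=u_{\tilde c}$ of \cite{source} solves $\tilde G\tilde c=\tilde g$, where $\tilde G_{rs}=\frac1N\sum_i\A_iu_r\,\A_iu_s$ and $\tilde g_r=\frac1N\sum_iY_i\,\A_iu_r$. We use instead
\[
\hat G_{rs}=\frac1N\sum_{i=1}^NF_{ir}F_{is},\qquad \hat g_r=\frac1N\sum_{i=1}^NY_iF_{ir}.
\]
Given a non-empty closed convex set $\mathcal C\subset\Real^R$ and $\alpha\ge0$, we solve the convex problem
\begin{equation}\label{eq:agg}
\hat c\in\operatorname*{argmin}_{c\in\mathcal C}\big\{c^\top\hat Gc-2\hat g^\top c+\alpha|c|_1^2\big\}
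\end{equation}
and combine the full-sample models into $\hat u=u_{\hat c}$.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,C_1$ such that, under Assumptions~\ref{ass:x}--\ref{ass:models} and condition \eqref{eq:size}, the following holds with probability at least $1-\delta$, where $\tau=(R+\log(1/\delta))/N$.
\begin{itemize}
\item[(i)] If $\alpha=0$ and $\mathcal C\subset\{c:|c|_1\le B\}$ with $B\ge1$, then
\[
\Risk(\hat u)-\Risk(u^+)\le\min_{c\in\mathcal C}\big\{\Risk(u_c)-\Risk(u^+)\big\}+C_1m^2B^2\tau .
\]
\item[(ii)] If $\mathcal C=\Real^R$ and $\alpha\ge C_1m^2\tau$, then
\[
\Risk(\hat u)-\Risk(u^+)\le\min_{c\in\Real^R}\big\{\Risk(u_c)-\Risk(u^+)+2\alpha(1+|c|_1^2)\big\}.
\]
\end{itemize}
\end{theorem}

The minima are taken for the realized models, so the competing coefficients may depend on the sample. In particular, (ii) applies to $c=c^*$.

In \cite{source} the empirical Gram matrix is compared with $G$ entry by entry, to the accuracy $N^{-1/2}$. Our proof rests on a finer comparison, whose error drops to the order $\tau$ in the directions where $G$ degenerates.

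\begin{lemma}\label{lem:key}
On $\Omega_0$, with $\gamma=Cm\sqrt\tau$, every $v\in\Real^R$ satisfies
\begin{equation}\label{eq:key}
|(\hat g-\bar g)^\top v|+|(\hat G-G)v|_\infty\le\gamma\big(\norm{\A u_v}+\gamma|v|_1\big).
\end{equation}
\end{lemma}

The right-hand side is random, so we first compare it with a non-random norm. Localizing by a norm that adds a signal part and a noise part is an idea from the fixed design analyses \cite{bellec,by,peng}. In the normalization \eqref{eq:normal}, put $\norm a_\Sigma^2=\ip{a,\Sigma a}$ and $\varphi_r=T_r\psi_r$, so that $L_v=P_N\varphi_v$. For an absolute constant $H\ge1$ chosen below, let
\[
|v|_*^2=\norm{\bar u_v}_\Sigma^2+\EXP\norm{L_v}_\Sigma^2+H^2\tau|v|_1^2,\qquad
\mathcal V=\{v:|v|_*\le1\},\qquad \Gamma=\sup_{v\in\mathcal V}\norm{L_v}_\Sigma .
\]

\begin{lemma}\label{lem:iso}
We have $[\Gamma]_q\lesssim1$. On $\Omega_0$, every $v$ satisfies $|v|_*\lesssim\norm{u_v}_\Sigma+\sqrt\tau|v|_1$.
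\end{lemma}

\begin{proof}
The bound $\norm{L_v}\le K^{-1/2}\Xi|v|_1$ shows that $[\Gamma]_q$ is finite. If $K\tau>1$, it also gives $\Gamma\le\Xi$ and $\EXP\norm{L_v}^2\lesssim\tau|v|_1^2$, and \eqref{eq:basic} gives $\norm{u_v-\bar u_v}\le2\sqrt\tau|v|_1$. Both claims follow in this case.

Now let $K\tau\le1$. Until $H$ is fixed, no implied constant depends on it. Inequality \eqref{eq:lin} applies with $k=R+q$ and yields
\begin{equation}\label{eq:linv}
[\ip{L_v,a}]_{R+q}\lesssim\sqrt\tau|v|_1\norm a\le\norm a/H\qquad(v\in\mathcal V).
\end{equation}
With suprema over $v,v'\in\mathcal V$, define
\begin{gather*}
U_1=\sup|\ip{L_v,\Sigma\bar u_{v'}}|,\qquad
U_2=\sup\Big|\frac1{N^2}\sum_{i\ne j}\ip{\varphi_v(z_i),\Sigma\varphi_{v'}(z_j)}\Big|,\\
U_3=\sup\frac1N\big|(P_N-P)\norm{\varphi_v}_\Sigma^2\big|.
\end{gather*}
Since $\norm{\Sigma a}\le\norm a_\Sigma$, Lemma~\ref{lem:net} and \eqref{eq:linv} give $[U_1]_q\lesssim1/H$. For $U_2$, apply Lemma~\ref{lem:dec} in the space of bilinear forms on $\Real^R$ and condition on the second copy. The same argument then gives $[U_2]_q\lesssim[\Gamma]_q/H$. Finally, the functions $\ip{\varphi_r,\Sigma\varphi_s}$ are moderate and $|v|_1^2\le N/H^2$ on $\mathcal V$, so $[U_3]_q\lesssim1/H^2$.

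Because $\EXP\norm{L_v}_\Sigma^2=N^{-1}P\norm{\varphi_v}_\Sigma^2$, we have
\[
\big|\norm{L_v}_\Sigma^2-\EXP\norm{L_v}_\Sigma^2\big|\le(U_2+U_3)|v|_*^2 .
\]
Hence $\Gamma^2\le1+U_2+U_3$ and $[\Gamma]_q^2\le[\Gamma^2]_q\lesssim1+[\Gamma]_q$. This proves $[\Gamma]_q\lesssim1$.

On $\Omega_0$ we now have $2U_1+U_2+U_3\lesssim1/H$. Fix $H$ so that this sum is at most $\frac12$. Then
\[
\norm{\bar u_v+L_v}_\Sigma^2+H^2\tau|v|_1^2\ge\tfrac12|v|_*^2 .
\]
To finish, note that $u_v=\bar u_v+L_v+Q_v$ and that $\norm{Q_v}\lesssim\sqrt\tau|v|_1$ by Lemma~\ref{lem:high}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We use the normalization \eqref{eq:normal}. For $0\le s\le R$ put
\[
D_s(v)=\frac1N\sum_i(y_i-F_{is})F_{iv}-P\big[e_s\ip{u_v,x}\big],\qquad D(v)=\max_s|D_s(v)| .
\]
Then $(\hat g-\bar g)^\top v=D_0(v)$ and $((\hat G-G)v)_s=D_0(v)-D_s(v)$, so it suffices to bound $D(v)$. Since $y_i-F_{is}=e_{is}+a_{is}$ and $(P_N-P)[e_sx]=\xi_s-\Delta\eta_s$,
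\[
D_s(v)=\ip{\xi_s-\Delta\eta_s,\bar u_v+\eta_v}-\frac1N\sum_ie_{is}a_{iv}+\frac1N\sum_ia_{is}F_{iv}.
\]
Expand the inner product by \eqref{eq:expand}. Note that $\mathsf B\bar u_r=\psi_0-\psi_r$, and hence $\Delta\bar u_r=\xi_0-\xi_r$. Lemma~\ref{lem:high} therefore shows that $\ip{\xi_s,Q_v}$, $\ip{Q_s,\Delta\bar u_v}$ and $\ip{\eta_s,\Delta\eta_v}$ are $O(\tau|v|_1)$.

The diagonal of the double sum $\ip{\xi_s,L_v}$ is $N^{-1}P_N\ip{\psi_s,\varphi_v}$. By Lemma~\ref{lem:loo}, it cancels against $\frac1N\sum_ie_{is}a_{iv}$ up to $O(|v|_1/N)$. Thus
\[
D_s(v)=\underbrace{\ip{\xi_s,\bar u_v}}_{\rm(I)}
+\underbrace{\frac1{N^2}\sum_{i\ne j}\ip{\psi_s(z_i),\varphi_v(z_j)}}_{\rm(II)}
-\underbrace{\ip{L_s,\Delta\bar u_v}}_{\rm(III)}
+\underbrace{\frac1N\sum_ia_{is}F_{iv}}_{\rm(IV)}+O(\tau|v|_1).
\]

We claim that (I), (II) and (III) are $O(\sqrt\tau|v|_*)$, uniformly in $v$. Apply Lemma~\ref{lem:dec}, in the dual space of $(\Real^R,|\cdot|_*)$, to (II) and to the off-diagonal part of (III). Mark quantities from the independent copy by a prime. Given that copy, each of the three terms has the form $(P_N-P)\zeta$ with $\zeta$ linear in $v$. For $v\in\mathcal V$ we have $\norm{\bar u_v}_\Sigma\le1$ and $|v|_1\le\tau^{-1/2}$. So Lemma~\ref{lem:mom} applies with $\beta=1$ and, up to absolute factors, the following parameters:
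\[
\begin{array}{c|c|c|c}
&\zeta&b_2&b_\infty\\\hline
\rm(I)&\rho_s\ip{\bar u_v,x}&1&\tau^{-1/2}\\
\rm(II)&\rho_s\ip{L_v',x}&\Gamma'&\Xi'\tau^{-1/2}\\
\rm(III)&\ip{L_s',x}\ip{\bar u_v,x}&\Xi'&\Xi'\tau^{-1/2}
\end{array}
\]
Take $k=R+q$ and use Lemma~\ref{lem:net} conditionally on the copy. Since $[\Gamma']_q+[\Xi']_q\lesssim1$, each of the three suprema over $\mathcal V$ has $[\,\cdot\,]_q\lesssim\sqrt\tau$.

The diagonal part of (III) is $N^{-1}P_N\ip{\varphi_s,\mathsf B\bar u_v}$. The functions $\ip{\varphi_s,\mathsf B\bar u_r}=\ip{\varphi_s,\psi_0-\psi_r}$ are moderate, and
\[
|P\ip{\varphi_s,\mathsf B\bar u_v}|=\big|P[\ip{\varphi_s,x}\ip{\bar u_v,x}]\big|\lesssim\sqrt n\,\norm{\bar u_v}_\Sigma .
\]
So this part is $\lesssim(\sqrt n\norm{\bar u_v}_\Sigma+|v|_1)/N\lesssim\sqrt\tau|v|_*$, and the claim is proved.

For the last term, Lemma~\ref{lem:loo} and the Cauchy--Schwarz inequality give $|{\rm(IV)}|\lesssim(\tau\,v^\top\hat Gv)^{1/2}$. Moreover, $v^\top\hat Gv\le\norm{u_v}_\Sigma^2+2|v|_1D(v)$. Together with Lemma~\ref{lem:iso}, we obtain
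\[
D(v)\lesssim\sqrt\tau\norm{u_v}_\Sigma+\tau|v|_1+\sqrt{\tau|v|_1D(v)} .
\]
Solving for $D(v)$ removes the last summand. Returning to the original units gives \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use nothing but \eqref{eq:key}. Let $c\in\mathcal C$, $v=\hat c-c$ and $t=\max(1,|\hat c|_1)$. The optimality of $\hat c$ in \eqref{eq:agg} and the convexity of $|\cdot|_1^2$ give
\[
2(\hat G\hat c-\hat g)^\top v\le\alpha(|c|_1^2-|\hat c|_1^2).
\]
Since the risk is quadratic,
\begin{align*}
\Risk(\hat u)-\Risk(u_c)&=2(G\hat c-\bar g)^\top v-\norm{\A u_v}^2\\
&\le\alpha(|c|_1^2-|\hat c|_1^2)+2t\gamma\big(\norm{\A u_v}+\gamma|v|_1\big)-\norm{\A u_v}^2\\
&\le\alpha(|c|_1^2-|\hat c|_1^2)+\gamma^2(4t^2+|c|_1^2).
\end{align*}
The last step uses $2t\gamma\norm{\A u_v}-\norm{\A u_v}^2\le t^2\gamma^2$ and $|v|_1\le t+|c|_1$. Choose $C_1$ so that $C_1m^2\tau=5\gamma^2$. In case (i), the last line is at most $5\gamma^2B^2$. In case (ii), we have $4\gamma^2t^2\le\alpha(1+|\hat c|_1^2)$, so it is at most $2\alpha(1+|c|_1^2)$.
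\end{proof}

\begin{remark}
If $G$ is invertible, then $|c^*|_1^2\le R\norm{G^{-1}}\norm{\A u^*}^2\le Rm^2\norm{G^{-1}}$. So even when $\norm{G^{-1}}$ is treated as a constant, as in \cite{source}, part (ii) with $\alpha=C_1m^2\tau$ improves \eqref{eq:old}. It gives leading constant $1$ and a remainder of order $R(R+\log(1/\delta))/N$.
\end{remark}

\begin{remark}
Assumption~\ref{ass:noise} and the bound $C_R$ served only to obtain the second line of \eqref{eq:normal}. The bounds on $\Risk(\hat u)-\Risk(u_c)$ therefore also hold for heteroscedastic noise and non-polynomial regression functions. One sets $\bar g_r=\ip{\A^*Y,u_r}$ and assumes $\EXP(|Y|^k\mid X)\le k!\,m^k$ for all $k$ and $|\A\bar u_r|\le7m$ almost surely.
\end{remark}

\begin{remark}\label{rem:general}
If one accepts a dependence on $G^{-1}$, the factor $2$ is easy to remove, for any models with $\norm{u_r}\le C_R$ and any square integrable noise. Put $f=\tilde u-u^*$. The normal equations of $u^*$ and $\tilde u$ give
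\[
\Risk(\tilde u)-\Risk(u^*)=\norm{\A f}^2=\big\langle[\A^*Y]_N-[\A^*\A]_Nu^+-([\A^*\A]_N-\A^*\A)(\tilde u-u^+),f\big\rangle .
\]
Since $\norm f^2\le RC_R^2\norm{G^{-1}}\norm{\A f}^2$, this quantity is at most
\[
RC_R^2\norm{G^{-1}}\Big(\norm{[\A^*Y]_N-[\A^*\A]_Nu^+}+C_R(1+|\tilde c|_1)\norm{[\A^*\A]_N-\A^*\A}\Big)^2 .
\]
Both norms in the bracket are of order $N^{-1/2}$ in mean square.
\end{remark}

A product grid grows quickly when it is refined. The next statement shows that the cost of refinement is bounded. Under fixed design, Bellec and Yang \cite{by} proved a grid-independent bound for competing with the best single member of a one-parameter family. Here we have several parameters and compete with linear combinations.

\begin{corollary}\label{cor:grid}
Let Assumptions~\ref{ass:x}--\ref{ass:models} hold, and let all models be of the form \eqref{eq:mp} with parameters in $[\lambda,\tk^2]$. Put $J=\lceil3\log N\rceil^{p+1}$, where $N\ge2$, and assume \eqref{eq:size} with $J^2$ in place of $R$. Then, however large $R$ is, the conclusions of Theorem~\ref{thm:main} hold with a larger absolute constant $C_1$ and with
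\[
\tau=\frac{J^2\big(J^2+\log(1/\delta)\big)}N .
\]
\end{corollary}

\begin{proof}
Rescale $\X$ and $Y$ by scalars so that $\tk=m=1$. Then $\lambda\ge1/N$. Let $\ell=\lceil3\log N\rceil$. At most $\ell$ intervals $[2^j\lambda,2^{j+1}\lambda]$ cover $[\lambda,1]$, so we can distribute the parameter vectors among at most $J$ dyadic boxes.

In a box with center $\Lambda_\circ$, write $\Lambda=\Lambda_\circ(I+Z)$, where $Z=\operatorname{diag}(t_0,\dots,t_p)$ and $|t_l|\le\frac13$. For any bounded $S\succeq0$, the operator $V=\Lambda_\circ^{1/2}(S+\Lambda_\circ)^{-1}\Lambda_\circ^{1/2}$ has norm at most $1$, and
\[
(S+\Lambda)^{-1}=\Lambda_\circ^{-1/2}\sum_{k\ge0}(-VZ)^kV\,\Lambda_\circ^{-1/2}.
\]
The terms with $k\ge\ell$ contribute at most $N3^{-\ell}\le N^{-2}$ in norm. The rest is a linear function of the vector in $\Real^J$ formed by the monomials in $t_0,\dots,t_p$ whose exponents are all below $\ell$.

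Among the monomial vectors of the models in one box, choose a basis of their span that has maximal volume (a barycentric spanner \cite{ak}). By Cramer's rule, every one of these vectors has coordinates in $[-1,1]$ in this basis. Doing so in all boxes gives a non-random set $\mathcal S$ of at most $J^2$ models. It also gives a non-random matrix $\Theta$ of coordinates, whose columns $\Theta_r$ are supported in $\mathcal S$ and satisfy $|\Theta_r|_1\le J$.

We work on the event $\Omega_0$ of the subfamily $\mathcal S$. There $\frac1N\sum_i|Y_i|\lesssim1$ by (c). Taking for $S$ the operator $[\A^*\A]_N$ and its leave-one-out versions, we get
\[
\norm{u_r-u_{\Theta_r}}+|F_{ir}-F_{i\Theta_r}|\lesssim J/N^2,\qquad \norm{u_r}+|F_{ir}|\lesssim N .
\]
Hence $\hat G-G$ and $\hat g-\bar g$ differ entrywise by $O(J^2/N)$ from $\Theta^\top(\hat G-G)\Theta$ and $\Theta^\top(\hat g-\bar g)$. Lemma~\ref{lem:key} holds for $\mathcal S$ with $\gamma_0=C((J^2+\log(1/\delta))/N)^{1/2}$. Applied to $\Theta v$, it bounds the left-hand side of \eqref{eq:key} for the whole family by
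\[
J\gamma_0\big(\norm{\A u_v}+CJN^{-2}|v|_1+J\gamma_0|v|_1\big)+CJ^2|v|_1/N .
\]
So \eqref{eq:key} holds with $\gamma=CJ\gamma_0$, and the proof of Theorem~\ref{thm:main} applies.
\end{proof}

\section{Examples and optimality}\label{sec:examples}

In this section $p=1$, the functions $f_0,f_1,\dots$ are orthonormal in $L^2(\mathbb I)$, and $m$ and $\tk$ are bounded by absolute constants.

\subsection{The remainder cannot be improved}

The next construction adapts the rare-event idea of Shamir \cite{shamir}.

\begin{proposition}
Let $R\ge2$, $B\ge2$ and $\delta\le1/16$, and let $N$ be sufficiently large. There are non-random models $u_1,\dots,u_R$ with the following property. For every rule $\check u$ with values in their span, some distribution satisfying Assumptions~\ref{ass:x}--\ref{ass:models} has $|c^*|_1\le B$ and, with probability greater than $\delta$,
\[
\Risk(\check u)-\Risk(u^*)\gtrsim B^2\,\frac{R+\log(1/\delta)}N .
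\]
\end{proposition}

\begin{proof}
Let $k=R-1$ and $\pi=1/(1+B^2)$. Take $Y=1$, so that $u^+=(1,0)$, and use the models $(0,f_j)$, $0\le j\le k$. Let $\vartheta\in\{-a,a\}^k$ with $0<a\le1/(2k)$. With probability $1-\pi$ let $X=f_0/B$. Otherwise let $X=f_0+sf_j$, where $j$ is uniform on $\{1,\dots,k\}$ and the sign $s$ has conditional mean $\vartheta_j$.

The coefficients $(1+t,c')\in\Real\times\Real^k$ have risk
\[
\pi\big((B-1-t)^2+(1-a^2)t^2+k^{-1}|c'+t\vartheta|_2^2\big).
\]
The minimum is attained at $t^*=(B-1)/(2-a^2)\ge B/4$ and $c'=-t^*\vartheta$. Thus $|c^*|_1=1+t^*(1+ka)\le B$. The excess over the minimum is
\[
\pi\big((2-a^2)(t-t^*)^2+k^{-1}|c'+t\vartheta|_2^2\big)\ge\frac\pi{2k}|c'+t^*\vartheta|_2^2 .
\]
If two vectors $\vartheta$ differ in at least $k/8$ places, no coefficients have excess below $\pi B^2a^2/256$ for both. The Kullback--Leibler divergence between any two of the sample laws is at most $3N\pi a^2$.

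We now use the classical testing bounds \cite[Chapter~2]{tsybook}. Take two opposite vectors and $3N\pi a^2=\log(1/(8\delta))$. The Bretagnolle--Huber inequality gives an error probability of at least $\frac14e^{-3N\pi a^2}=2\delta$ under one of them. This yields the term $\log(1/\delta)$, and also the whole claim if $k<32$. For $k\ge32$, the Varshamov--Gilbert lemma provides at least $2^{k/8}$ vectors with the required separation. With $3N\pi a^2=(k\log2)/32$, Fano's inequality gives an error probability of at least $\frac12$. This yields the term $R$. Both choices satisfy $a\le1/(2k)$ for large $N$.
\end{proof}

\subsection{In-sample least squares does not suffice}

\begin{proposition}
For all large $N$ there is an instance of the hypotheses of Theorem~\ref{thm:main}, with $R=1$ and $\delta=\frac12$, in which $\Risk(u^*)=\Risk(u^+)$ but $\Risk(\tilde u)-\Risk(u^+)\gtrsim N^{-1/2}$ with probability at least $\frac12$.
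\end{proposition}

\begin{proof}
Let $k=\lfloor a\sqrt N\rfloor$ for a small absolute constant $a$. Let $X$ be uniform on $\{\pm f_1,\dots,\pm f_k\}$, and let $Y$ be an independent random sign. Then $u^+=0$, and $c^*=0$ is optimal. Take $\Lambda_1=\lambda I$ with $\lambda=1/k$.

The non-zero eigenvalues of $\A^*\A$ are $1$, and $1/k$ with multiplicity $k$. So $\mathcal N(\lambda)\le k+1$. Also $\EXP\norm{u_1}^2\le2k^2/N\le2a^2$. For small $a$, Assumption~\ref{ass:models} holds with $C_R=1$, and so does \eqref{eq:size}. In the normalization \eqref{eq:normal},
\[
m^2\,\EXP\norm{L_1}_\Sigma^2=\frac1N\tr\big((\A^*\A)^2(\lambda I+\A^*\A)^{-2}\big)\ge\frac k{4N}.
\]
Lemma~\ref{lem:iso} therefore gives $\norm{\A u_1}^2\gtrsim N^{-1/2}$ on $\Omega_0$ for large $N$. There $u_1$ is a non-zero element of the span of the $\X_i$, so $\tilde G>0$. By \eqref{eq:mp}, $\tilde g=\tilde G+\lambda\norm{u_1}^2$. Hence $\tilde c\ge1$, and $\Risk(\tilde u)-\Risk(u^+)=\tilde c^2\norm{\A u_1}^2\gtrsim N^{-1/2}$.
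\end{proof}

Restricting the in-sample coefficient to $[-1,1]$ does not help, because the minimizer is then $1$. On the same event, the aggregate \eqref{eq:agg} with $\mathcal C=[-1,1]$ and $\alpha=0$ has excess risk $O(1/N)$ by Theorem~\ref{thm:main}.

\end{document}
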